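\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EI}{\mathrm{EI}}

\title{Expected Improvement Can Fail to Converge in\\
Noisy Gaussian Process Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact evaluations, expected improvement (EI) under a fixed Mat\'ern prior converges to the maximum of every function in the reproducing kernel Hilbert space (RKHS). With noisy evaluations and a posterior-mean incumbent, the known guarantees for a fixed objective inflate the posterior variance, and it has been open whether the ordinary algorithm converges. We prove that it need not. For every dimension $d\ge2$ and every non-integer smoothness $\nu>2$, including the common choice $\nu=5/2$, we construct a convex domain arbitrarily close to a ball and one RKHS function on which, with probability arbitrarily close to one, every query of EI is suboptimal by a fixed margin. The noise is i.i.d.\ Gaussian and its variance may be known. Inflating the posterior standard deviation by $(\ln t)^{a}$ with $a<1$ does not help, and GP-UCB with logarithmic exploration fails in the same way. The cause is the bias of adaptive sampling, which bends the posterior mean into a convex function of diverging curvature.
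\end{abstract}

\section{Introduction}
In Gaussian process (GP) bandit optimization, a learner queries an unknown function $f$ at points $x_1,x_2,\dots$ of a compact set $\X$, observes noisy values, and uses a GP model to choose the next query. An algorithm \emph{converges} if the value of its reported point $x_t^+$ tends to $\max_\X f$. In the Bayesian setting $f$ is drawn from the model. We work in the non-Bayesian setting, where $f$ is a fixed element of the RKHS.

Expected improvement \citep{Mockus75} is the usual choice in applications. It queries the point with the largest expected excess over an \emph{incumbent} value. Without noise, EI with a fixed Mat\'ern prior converges for every $f$ in the RKHS \citep{Vazquez10,Bull11}. With noise, the standard incumbent is the largest posterior mean, taken over the past queries or over the domain.

\citet{TranThe22} posed the convergence of noisy EI with a standard incumbent as an open question. They proved a regret bound $\mathcal O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain, for a variant that multiplies the posterior standard deviation by about $\sqrt{\gamma_t}$. For Mat\'ern kernels this factor is a power of $t$. \citet{Wang14} and \citet{Hu22} also rescale the posterior. \citet{Wang25} proved that unmodified EI has sublinear regret in the Bayesian setting, but the RKHS has prior probability zero. This leaves the original question: \emph{does ordinary EI converge under noise for every function in the RKHS?} We show that the answer is no. Our contributions are as follows.
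\begin{itemize}
\item We give a convex domain and a fixed objective on which noisy EI, with high probability, never comes near the optimal value (Theorem~\ref{main}). The result covers both posterior-mean incumbents, every fixed prior scale, and slowly growing scales. To our knowledge it is the first proof that fixed-prior EI can fail to converge on a function in its own RKHS.
\item We show that knowing a bound on the RKHS norm does not restore convergence. From a suitable initial design, failure has positive probability for objectives of arbitrarily small norm (Theorem~\ref{small}).
\item We prove linear regret on a fixed objective for GP-UCB with logarithmic exploration (Theorem~\ref{ucb}).
\end{itemize}

\section{Preliminaries}
\subsection{Regularity Assumptions}
Let $k$ be the Mat\'ern kernel on $\mathbb R^d$ with smoothness $\nu$ and lengthscale $\ell$,
\[
k(x,x')=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac{|x-x'|}{\ell}\Big)^{\nu}\mathcal B_\nu\Big(\frac{|x-x'|}{\ell}\Big),
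\]
where $\mathcal B_\nu$ is the modified Bessel function of the second kind. Its RKHS $H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. We write $\|\cdot\|$ for the RKHS norm and $k_x=k(\cdot,x)$. Restricting a function to $\X$ gives an element of the RKHS on $\X$ with no larger norm. The closed ball of radius $r$ about the origin is $\mathbb B(r)$.

\subsection{Gaussian process bandit optimization}
The observations are $y_t=f(x_t)+\epsilon_t$, with $\epsilon_t$ i.i.d.\ $\mathcal N(0,R^2)$ and $R>0$. For a fixed $\lambda>0$ put
\[
\mu_t(x)=\mathbf k_t(x)^T(\mathbf K_t+\lambda I)^{-1}y_{1:t},\qquad
\sigma_t^2(x)=1-\mathbf k_t(x)^T(\mathbf K_t+\lambda I)^{-1}\mathbf k_t(x),
\]
where $\mathbf k_t(x)=[k(x,x_i)]_{i\le t}$ and $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$. Under the prior $\mathcal{GP}(0,\omega^2k)$ with noise variance $\lambda\omega^2$, the posterior of $f(x)$ is $\mathcal N(\mu_t(x),\omega^2\sigma_t^2(x))$.

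\subsection{Expected Improvement}
Let $\Phi,\phi$ be the standard normal distribution function and density, and let $\tau(z)=z\Phi(z)+\phi(z)$. With scale $\omega_t$ and incumbent $\xi_t$,
\[
\EI_t(x)=\omega_t\sigma_t(x)\,\tau\Big(\frac{\mu_t(x)-\xi_t}{\omega_t\sigma_t(x)}\Big),\qquad
\xi_t=\max_{i\le t}\mu_t(x_i)\quad\text{or}\quad\xi_t=\max_{x\in\X}\mu_t(x).
\]
We call a positive nondecreasing sequence $(\omega_t)$ \emph{admissible} if, for some $a_0\in[0,1)$,
\[
\omega_t=\mathcal O((\ln t)^{a_0}),\qquad \omega_{2t}/\omega_t=1+\mathcal O(1/\ln t).
\]

\section{Gaussian Process Expected Improvement (GP-EI) Algorithm}
\begin{algorithm}[h]
\caption{GP-EI}\label{alg}
\begin{algorithmic}[1]
\STATE Observe $y_1,\dots,y_{T_0}$ at an initial design $x_1,\dots,x_{T_0}$.
\FOR{$t=T_0,T_0+1,\dots$}
\STATE Report a point $x_t^+$ that attains the incumbent $\xi_t$.
\STATE Query any $x_{t+1}\in\operatorname{argmax}_{x\in\X}\EI_t(x)$ and observe $y_{t+1}$.
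\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Comparison with related algorithms.}
Ordinary EI with the correct noise variance is Algorithm~\ref{alg} with $\omega_t=1$ and $\lambda=R^2$. The scale $\sqrt{\ln t\,\ln\ln t}$ is also admissible. \citet{TranThe22} use a scale of that order together with a partition of the domain. The scale of order $\sqrt{\gamma_t}$ in their first algorithm is not admissible.

\subsection{Theoretical Result}
Fix $d\ge2$, a non-integer $\nu>2$, numbers $\lambda,R>0$ and $\varepsilon\in(0,\frac12)$, an admissible scale, and either incumbent. The theorems hold for every sufficiently large lengthscale $\ell$.

\begin{theorem}\label{main}
Pick $\delta\in(0,1)$. There are a compact convex set $\X$ with $\mathbb B(1-\varepsilon)\subset\X\subset\mathbb B(1+\varepsilon)$ and a function $f\in H$ such that Algorithm~\ref{alg}, started from the single point $x_1=0$, satisfies with probability at least $1-\delta$
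\[
\max\{f(x_t),f(x_t^+)\}\le\max_\X f-1\qquad\text{for all }t\ge1 .
\]
In particular, the cumulative regret of the queries and of the reported points is at least $T$ for every $T$.
\end{theorem}

The domain and the objective do not depend on a horizon. On the same instance, EI with exact evaluations and exact interpolation converges \citep{Bull11}. The norm of $f$ in Theorem~\ref{main} is chosen after the scale, so one might hope to repair the algorithm by matching the scale to a known norm bound. The next theorem rules this out for admissible scales.

\begin{theorem}\label{small}
Pick $B>0$. There are a compact convex set $\X$ between the same two balls, a finite initial design, and $f\in H$ with $\|f\|\le B$ such that, with positive probability, Algorithm~\ref{alg} satisfies
\[
\sup_t\max\{f(x_t),f(x_t^+)\}<\max_\X f .
\]
\end{theorem}

\subsection{The GP-UCB Algorithm}
GP-UCB \citep{Srinivas12} queries a maximizer of $\mu_t+\omega_t\sigma_t$. Its Bayesian tuning has $\omega_t\asymp\sqrt{\ln t}$.

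\begin{theorem}\label{ucb}
The conclusion of Theorem~\ref{main} holds for GP-UCB whenever $(\omega_t)$ is admissible and $\omega_t=\Omega((\ln t)^{a_1})$ for some $a_1>0$.
\end{theorem}

\subsection{Proof Sketch for Theorem~\ref{main}}
The complete proof is in Appendices~\ref{A} and~\ref{B}. It has three steps.

\paragraph{A convex posterior mean confines EI to the boundary.}
\begin{lemma}\label{extreme}
Let $\X$ be compact and convex. There is $C=C(k,\lambda)$ such that, if $\nabla^2\mu_t\succeq C\omega_t\sqrt{\ln(t+1)}\,I$ on $\X$, then every maximizer of $\EI_t$ is an extreme point of $\X$.
\end{lemma}
\begin{proof}
We have $\lambda/(\lambda+t)\le\sigma_t^2\le1$, so $\EI_t(x_t^+)=\omega_t\sigma_t(x_t^+)\phi(0)\ge c\,\omega_t/\sqrt t$. At a maximizer $x$, the argument $z$ of $\tau$ therefore satisfies $\tau(z)\ge c/\sqrt t$. Hence $\phi(z)/\Phi(z)\le1+\max(-z,0)\le C'\sqrt{\ln(t+1)}$.

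Suppose $x\pm w\in\X$ with $w\ne0$. Since $\nu>2$, the triangle inequality gives
\[
\sigma_t(x+w)+\sigma_t(x-w)-2\sigma_t(x)\ge-\|k_{x+w}+k_{x-w}-2k_x\|\ge-C''|w|^2 .
\]
The map $(y,v)\mapsto v\tau(y/v)$ is convex with gradient $(\Phi,\phi)$. Thus
\[
\EI_t(x+w)+\EI_t(x-w)-2\EI_t(x)\ge\omega_t|w|^2\big(C\sqrt{\ln(t+1)}\,\Phi(z)-C''\phi(z)\big).
\]
This is positive for $C>C'C''$, a contradiction.
\end{proof}

\paragraph{One cluster of boundary points produces a bias of known sign.}
Put $\lfloor\nu\rfloor+2$ close points on an arc of the sphere, each with value $\Delta$ below the best value on the boundary. On this cluster the posterior mean behaves like a least squares polynomial of degree $\lfloor\nu\rfloor$, which leaves one residual. EI allocates its queries according to the noise it has seen. We compute this allocation to first order and find that the summed residual has a bias of order $1/\Delta$. Moving one point slightly off the sphere turns the bias into an increase of the outward derivative of $\mu_t$.

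\paragraph{The biases add up faster than EI explores.}
We arrange infinitely many clusters in a tree and let $\X$ be their convex hull. The displacements are so small that the boundary data never determine the outward derivative. Their biases share one sign, and the sum grows faster than $(\ln t)^{100}$. A smooth function that is nearly constant on a small sphere and has a large outward derivative is strongly convex inside it. Lemma~\ref{extreme} then keeps the next query on the boundary, and the argument closes by induction. The maximum of $f$ is placed in the interior.

\subsection{Proof Sketch for Theorems~\ref{small} and~\ref{ucb}}
The large norm in Theorem~\ref{main} is needed only until the bias sustains itself. For Theorem~\ref{small} we turn this finite period into the initial design. For Theorem~\ref{ucb} we check that GP-UCB has the same first-order allocation on a cluster. Both proofs are in Appendix~\ref{C}.

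\section{Related works}
In the noise-free setting, \citet{Bull11} gave rates for a fixed prior and showed that estimating the prior can prevent convergence. \citet{Yarotsky13} showed inconsistency for the squared exponential kernel on smooth objectives, which are not required to lie in the RKHS. \citet{Wang26a} and \citet{Liu26} showed that noise-free EI can have linear cumulative regret. By Bull's theorem, the best query still converges for Mat\'ern RKHS objectives.

In the noisy setting, the results for a fixed objective rescale the posterior \citep{Wang14,TranThe22,Hu22} or change the incumbent and add replication \citep{Wang26b}. \citet{Ryzhov16} showed that EI queries a suboptimal independent arm a logarithmic number of times, and our clusters behave similarly. For GP-UCB, \citet{Xu26} obtained linear regret along a sequence of horizons with a specially built kernel. There the cause is a large exploration multiplier.

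That adaptive designs can make least squares inconsistent goes back to \citet{Lai82}. \citet{Lattimore23} and \citet{Hu26} give lower bounds for adaptive kernel regression. \citet{Nie18} and \citet{Chen25} study the bias of sample means in bandits, the latter through the response of the counts to the noise. The closest idea to ours is due to \citet{Hamidi20}, who add up biases from many blocks of coordinates to make uninflated linear Thompson sampling fail for a time exponential in the dimension. Here the kernel is standard, the dimension can be two, and the failure is permanent.

\section{Conclusion}
Noisy EI with a posterior-mean incumbent is not consistent over the Mat\'ern RKHS, even on convex planar domains. A guarantee for general convex domains therefore needs a change to the algorithm or a further assumption on $f$. Our instance is specially constructed and its constants are far too large to simulate, so it says nothing about typical performance. Box domains, the squared exponential kernel, and scales between $\ln t$ and $\sqrt{\gamma_t}$ are not covered.

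\clearpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

Appendix~\ref{A} constructs the instance, Appendix~\ref{B} proves Theorem~\ref{main}, and Appendix~\ref{C} proves Theorems~\ref{small} and~\ref{ucb}. We rescale space so that the lengthscale is $1$ and the ball has the small radius $\rho=1/\ell$.

\begin{center}
\begin{tabular}{|l|l|}\hline
\textbf{Notation}&\textbf{Definition}\\\hline
$p,\ n$ & $p=\lfloor\nu\rfloor$ and $n=p+2$\\
$m_0,\ l,\ m$ & first level of the tree, level of a node, current epoch\\
$h_l,\ K_l$ & size and number of trunk nodes at level $l$\\
$\Delta_l,\ r_l$ & gap and radial displacement of a leaf at level $l$\\
$E,\ E_v$ & all points of the tree, and those at or below the node $v$\\
$L_s$ & $\max_\X\EI_s$\\\hline
\end{tabular}
\end{center}

\section{Construction of the Instance}\label{A}
\subsection{Conventions}
Put $\kappa'=4\kappa\,(1+5R^2/(\lambda\omega_1^2))$, and fix $\kappa>0$ so small that
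\begin{equation}\label{kappa}
2\kappa'+a_0(1+\kappa)<1 .
\end{equation}
A large integer $m_0$ is chosen last. Constants $c,C>0$ may depend on everything fixed before $m_0$. In statements about an epoch $m\ge m_0-1$ (defined in Section~\ref{noise}):
\begin{itemize}
\item $Y\lesssim Z$ means $Y\le C(\ln m)^CZ$;
\item $o(Z)$ denotes a quantity bounded by $Cm^{-c}Z$, so it absorbs powers of $\ln m$;
\item \emph{negligible} means bounded by $C\exp(-m^c)$, so it absorbs powers of $m$.
\end{itemize}

We use two standard facts about $H$. It embeds continuously in the H\"older space $C^\nu(\mathbb R^d)$. If $g_1,\dots,g_K$ are supported in disjoint balls of radius $h\le1$, and $|\partial^ig_j|\le Ch^{-|i|}$ for $|i|\le\lceil\nu+d/2\rceil$, then interpolation between integer Sobolev norms gives
\begin{equation}\label{bump}
\Big\|\sum_jg_j\Big\|\le C\sqrt K\,h^{-\nu}.
\end{equation}
We also use the variational form of the posterior variance:
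\begin{equation}\label{var}
\sigma_t(x)=\sup\{g(x):\|g\|_t\le1\},\qquad
\ip g{g'}_t=\ip g{g'}+\lambda^{-1}\sum_{s\le t}g(x_s)g'(x_s).
\end{equation}
Thus $\sigma_t$ is nonincreasing in $t$, and $\sigma_t^2(x)\le\lambda/N$ if $x$ has been queried $N$ times.

\subsection{The shape of a cluster}
Let $u^0=\frac{\sqrt3}4(1,-1,1,-1,0,\dots,0)\in\mathbb R^n$. For $u$ near $u^0$ and $\theta\in\mathbb R^n$ near $0$, consider the equations
\begin{equation}\label{pi}
\pi_j(1-\pi_j)=u_j^2e^{2\theta_j}/U\quad(1\le j\le n),\qquad\sum_j\pi_j=1 .
\end{equation}
By the implicit function theorem they have an analytic solution $\pi^*(\theta)$ near $(\frac14,\frac14,\frac14,\frac14,0,\dots,0)$, with $U$ near $1$. Write $\pi^*=\pi^*(0)$ and
\[
w_j=\frac{\pi_j^*(1-\pi_j^*)}{1-2\pi_j^*},\qquad \bar w=\sum_jw_j,\qquad
b(u)=\sum_j\frac{w_j}{u_j}\Big(1-\frac{w_j}{\bar w}\Big).
\]
Differentiating \eqref{pi} shows that the Jacobian of $\pi^*(\theta)$ at $0$ is
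\begin{equation}\label{jac}
\mathsf M=2\big(\operatorname{diag}(w)-ww^T/\bar w\big).
\end{equation}
Its columns sum to zero.

\begin{lemma}\label{shape}
There are distinct $\vartheta_1,\dots,\vartheta_n\in[0,1]$ and a vector $u$ arbitrarily close to $u^0$, with nonzero entries and $b(u)\neq0$, such that
$\{(P(\vartheta_j))_{j\le n}:\deg P\le p\}=u^\perp$.
\end{lemma}
\begin{proof}
For distinct real points, the last condition says that $u$ is a multiple of the divided-difference vector $(1/\prod_{i\ne j}(\vartheta_j-\vartheta_i))_j$. The set of such $u$ is open in $\{\sum u_j=0\}$, because the equations $\sum_ju_j\vartheta_j^i=0$, $1\le i\le p$, have a Jacobian of rank $p$ in $\vartheta$. Its closure contains $u^0$: let $\vartheta_2\to\vartheta_1$ and $\vartheta_4\to\vartheta_3$, with the ratio of the two differences chosen so that $u_3/u_1\to1$.

Next, $b(u)=\sum_jG(u_j)$, where
\[
G(y)=\frac{y}{U\sqrt{1-4y^2/U}}-\frac{y^3}{U^2\bar w\,(1-4y^2/U)}
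\]
is odd. Hence $b$ is analytic near $u^0$. Put $y_0=\sqrt3/4$ and $u=u^0+(z,0,-z,0,\dots,0)$. As $z\to0$ we have $U\to1$ and $\bar w\to3/2$, so
\[
\frac{b(u)}{z^2}=\frac{G(y_0+z)+G(y_0-z)-2G(y_0)}{z^2}\longrightarrow
\frac{12y_0}{(1-4y_0^2)^{5/2}}-\frac23\cdot\frac{6y_0+8y_0^3}{(1-4y_0^2)^3}=64y_0\ne0 .
\]
The zero set of $b$ in the hyperplane therefore has empty interior near $u^0$. An affine change of variable puts the points in $[0,1]$.
\end{proof}

Fix such a $u$ with $\sum_{i\ne j}u_i^2\ge2.99\,u_j^2$ and $\pi_j^*\le0.26$ for all $j$. Put $b=b(u)$.

\subsection{The domain}
Fix $P$ unit vectors whose convex hull contains $\mathbb B(1-\varepsilon/2)$, and such that every quadratic polynomial vanishing on them is a multiple of $|x|^2-1$. Multiplying them by $\rho$ gives the \emph{roots}. Through each root fix a great circle of the sphere $|x|=\rho$. Let $\vartheta$ be arc length along it from the root, extended near the root to a smooth function that is constant on rays from the origin.

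Put $h_{m_0-1}=1$ and, for $l\ge m_0$,
\[
q_l=e^{-l^\kappa},\qquad h_l=q_lh_{l-1},\qquad \Delta_l=l^4h_l^\nu,\qquad r_l=l^{-220}h_l^\nu .
\]
Let $K_{m_0-1}=K_{m_0}=P$. Let $K_{l+1}=2K_l$ if $2K_l\le(l+1)^{400}$, and $K_{l+1}=K_l$ otherwise. Then $K_l\le l^{400}$ always, and $K_l\ge c\,l^{400}$ for $l\ge2m_0-2$.

A node $v$ of level $l$ has a position $\vartheta_v$ on one of the circles, at a point $x_v$. It owns $n$ \emph{cluster points}, at positions $\vartheta_v+h_l\vartheta_j$. There are two kinds of node.
\begin{itemize}
\item The roots are the \emph{trunk nodes} of level $m_0$. A trunk node $v$ of level $l$ has a trunk child at $\vartheta_v+2h_l$, and a second one at $\vartheta_v+3h_l$ if $K_{l+1}=2K_l$.
\item If $l+1\ge2m_0$, it also has a \emph{leaf} child at $\vartheta_v+4h_l$. Leaves have no children.
\end{itemize}
The first cluster point of each leaf of level $l$ is then \emph{displaced} along its ray to radius $\rho+\varsigma r_l$, where $\varsigma=\operatorname{sign}(-u_1b)$. We write $x^\circ=\rho x/|x|$. The cluster points with $j\ge2$ are the $p+1$ \emph{base points} of a node.

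Let $E_v$ be the closure of the set of cluster points of $v$ and its descendants. Let $E$ be the union of these sets, and put
\[
\X=\operatorname{conv}(E).
\]
The extreme points of $\X$ lie in the compact set $E$. For large $m_0$ we have $\mathbb B((1-\varepsilon)\rho)\subset\X\subset\mathbb B((1+\varepsilon)\rho)$.

If $v$ has level $l$, then $E_v$ lies within $5h_l$ of $x_v$. For a small constant $c_0$, the ball $\mathbb B_v$ of radius $c_0h_{l-1}$ about $x_v$ contains no other point of $E\cup\{0\}$, and such balls of equal level are disjoint. Let $\chi_v$ be a rescaled smooth cutoff supported in $\mathbb B_v$ and equal to $1$ on the ball of half the radius. For a cluster point $x$ of level $l$, let $\psi_x$ be a cutoff of radius $ch_l$ that equals $1$ at $x$ and $x^\circ$ and vanishes at all other points of $E$ and their projections. By \eqref{bump}, $\|\psi_x\|\le Ch_l^{-\nu}$.

\subsection{The objective}
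Put $A=m_0^{202}$ and
\[
f_1=-\sum_{\text{leaves }v}\Delta_{l(v)}\chi_v,\qquad\tilde f=f_1-Ak_0 .
\]
By \eqref{bump}, $\|f_1\|\le C\sum_{l\ge2m_0}l^{204}q_l^\nu$. This tends to $0$ as $m_0\to\infty$, and we assume it is at most $1$. Let $\bar f$ be the value of $-Ak_0$ on the sphere. Then
\begin{equation}\label{gap}
\tilde f=\bar f-\Delta_l\,(1+\mathcal O(l^{-22}))\ \text{ on leaves of level }l,\qquad
\tilde f=\bar f\ \text{ on the rest of }E,\qquad\tilde f(0)\le\bar f .
\end{equation}
The objective is $f=\tilde f+f_2$. Here $f_2$ is smooth, supported in $\mathbb B(\rho/2)$, and chosen so that $f_2(0)=-\lambda A$ and $\max_\X f\ge\bar f+1$.

Suppose that $x_1=0$ and $x_2,\dots,x_t\in E$. Then $y_{1:t}$ equals $(f_1(x_s)+\epsilon_s)_{s\le t}$ minus $A$ times the first column of $\mathbf K_t+\lambda I$. Hence $\mu_t=\tilde\mu_t-Ak_0$, where $\tilde\mu_t$ is the posterior mean for the data $f_1(x_s)+\epsilon_s$. Put
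\[
e_t=\tilde\mu_t-f_1=\mu_t-\tilde f .
\]
If $x$ has been queried $N_x$ times with noise sum $S_x$, the normal equations read
\begin{equation}\label{normal}
\tilde\mu_t=\sum_x\alpha_xk_x,\qquad\lambda\alpha_x=S_x-N_xe_t(x),\qquad
\ip{e_t}g_t=\lambda^{-1}\sum_{s\le t}\epsilon_sg(x_s)-\ip{f_1}g .
\end{equation}

\section{Proof of Theorem~\ref{main}}\label{B}
We show by induction that $\mu_t$ is convex enough for Lemma~\ref{extreme}. We bound $e_t$, compute the bias of one leaf, and then sum over the leaves.

\subsection{Auxiliary Lemmas}
\paragraph{Least squares on a cluster.}
For counts $N\in[0,\infty)^n$ define
\[
\bar\sigma_j(N)=\sup\Big\{y_j:y\in u^\perp,\ \sum_iN_iy_i^2\le1\Big\},\qquad
V=\sum_i\frac{u_i^2}{N_i},\qquad\pi_j(N)=\frac{u_j^2}{N_jV}.
\]
The $N$-orthogonal projection of $y$ on $u^\perp$ has entries $y_j-(\pi_j/u_j)\,u\cdot y$. It follows that
\begin{equation}\label{ls}
N_j\bar\sigma_j^2=1-\pi_j,\qquad
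u_j^2\bar\sigma_j^2=V\pi_j(1-\pi_j)=\pi_j\sum_{i\ne j}u_i^2/N_i .
\end{equation}
If every $\bar\sigma_j$ is finite, at most one $N_i$ vanishes, and we then read these formulas as limits with $\pi_i=1$. Put $N_j^*(\theta)=(1-\pi_j^*(\theta))e^{-2\theta_j}$. By \eqref{pi}, $\pi(N^*(\theta))=\pi^*(\theta)$.

\begin{lemma}\label{static}
Let $\theta$ be small, and suppose that $N_i\le1.01$ and $\bar\sigma_i(N)\le\gamma e^{\theta_i}$ for all $i$.
\begin{itemize}
\item[(a)] $\sum_ie^{2\theta_i}\big(\gamma^2N_i-N_i^*(\theta)\big)\ge0$.
\item[(b)] If $\gamma^2\le1.4$ and $\bar\sigma_j(N)=\gamma e^{\theta_j}$, then $\gamma^2N_j\le N_j^*(\theta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $\sum N_i\bar\sigma_i^2=n-1=\sum e^{2\theta_i}N_i^*(\theta)$.

For (b), first note that every $\pi_i\le\frac12$. Otherwise \eqref{ls} gives $\bar\sigma_i^2\ge2.99/2.02>1.4\,e^{2\theta_i}$. By \eqref{pi} and \eqref{ls}, the ratio of $\pi_i(1-\pi_i)$ to $\pi_i^*(\theta)(1-\pi_i^*(\theta))$ is largest at $i=j$. So $\pi_j<\pi_j^*(\theta)$ would force $\pi_i<\pi_i^*(\theta)$ for every $i$, although both vectors sum to $1$. Thus $\gamma^2e^{2\theta_j}N_j=1-\pi_j\le1-\pi_j^*(\theta)$.
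\end{proof}

\paragraph{Separating a node from the rest of the tree.}
Let $v$ have level $l$. For $g\in H$, let $J_vg$ be $\chi_v$ times the polynomial in $\vartheta$ of degree at most $p$ that matches $g$ at the base points of $v$. Write $\eta_l=q_l^c$ for a sufficiently small $c$. Since $\nu>p$, \eqref{bump} gives
\begin{equation}\label{J}
\|J_vg\|\le Cq_l^{-p}h_{l-1}^{-\nu}\max_{\text{base}}|g|\le\eta_lh_l^{-\nu}\max_{\text{base}}|g| .
\end{equation}

\begin{lemma}\label{localize}
Let $\mathcal A$ be a finite combination of evaluations at points of the circle within $5h_l$ of $x_v$. Suppose that $\mathcal A$ annihilates polynomials in $\vartheta$ of degree at most $p$, and let $a\in H$ be its representer. Then there is $\tilde a\in H$, supported in $\mathbb B_v$ and vanishing at the base points, with $\|a-\tilde a\|\le\eta_l\|a\|$.
\end{lemma}
\begin{proof}
Assume $\|a\|=1$. Write $h=h_l$, $q=q_l$ and $\Xi=(h_lh_{l-1})^{-1/2}$, so that $h\Xi=q^{1/2}=1/(h_{l-1}\Xi)$. Suppose that $|\partial^ig|\le M\Xi^{|i|}$ within $7h$ of $x_v$, up to a large fixed order. Restrict $g$ to the circle, subtract its Taylor polynomial of degree $p$, compose with $\vartheta$, and cut off at scale $h$. This does not change $\mathcal A(g)$, so \eqref{bump} gives
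\begin{equation}\label{smooth}
|\mathcal A(g)|\le CMh^{-\nu}(h\Xi)^{p+1}.
\end{equation}
Split $k=k^{\rm lo}+k^{\rm hi}$, and accordingly $a=a^{\rm lo}+a^{\rm hi}$, by a smooth frequency cutoff at $\Xi$.

The argument for \eqref{smooth}, with $1+|\zeta|$ in place of $\Xi$, gives $|\mathcal A(e^{i\zeta\cdot x})|\le Ch^{p+1-\nu}(1+|\zeta|)^{p+1}$ for $|\zeta|\le2\Xi$. The spectral density of $k$ is proportional to $(1+|\zeta|^2)^{-\nu-d/2}$. Hence $\|a^{\rm lo}\|\le C(h\Xi)^{p+1-\nu}$.

Integration by parts gives $|\partial^ik^{\rm hi}(x)|\le C_{i,I}\,\Xi^{|i|-2\nu}(\Xi|x|)^{-I}$ for $\Xi|x|\ge1$ and every $I$. By \eqref{smooth}, on the support of $1-\chi_v$,
\[
|\partial^ia^{\rm hi}(x)|\le Ch^{-\nu}\Xi^{|i|-2\nu}(\Xi|x-x_v|)^{-I}.
\]
Interpolating integer Sobolev norms gives $\|(1-\chi_v)a^{\rm hi}\|\le Cq^{(I-\nu-d/2)/2}\le Cq$ for large $I$.

For $|i|\le p$, Cauchy--Schwarz in frequency gives $|\partial^ia^{\rm hi}(x_v)|\le C\Xi^{|i|-\nu}$. So the Taylor polynomial $T$ of $a^{\rm hi}$ at $x_v$, of degree $p$, has $\|\chi_vT\|\le Cq^{(\nu-p)/2}$. The function $a'=\chi_v(a^{\rm hi}-T)$ is thus within a positive power of $q$ of $a$. Its derivatives of order at most $p$ vanish at $x_v$, so $|a'|\le Ch^\nu$ at the base points. By \eqref{J}, $\tilde a=a'-J_va'$ has the required properties.
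\end{proof}

Let $K_{v,l'}$ be the number of leaves of level $l'$ at or below $v$, and put $\iota_v=\sum_{l'}K_{v,l'}^{1/2}\,l'^{-220}$. For $v$ of level $l$,
\begin{equation}\label{iota}
\iota_v=l^{-220}\ \text{ for a leaf},\qquad\iota_v\le CK_l^{-1/2}l^{-19}\ \text{ for a trunk node}.
\end{equation}
Given $g_0=\sum_{x\in F}c_xk_x$ with $F\subset E\cup\{0\}$ finite, define
\[
\mathcal A_v(g)=\sum_{x\in F\cap E_v}c_x\,(g-J_vg)(x^\circ),\qquad
\mathcal D_v(g)=\sum_{x\in F\cap E_v}c_x\,\big(g(x)-g(x^\circ)\big).
\]
Since $J_vg(x)=J_vg(x^\circ)$ on $E_v$ and $J_vg=0$ on $F\setminus E_v$,
\begin{equation}\label{split}
\sum_{x\in F\cap E_v}c_xg(x)=\mathcal A_v(g)+\mathcal D_v(g)+\ip{g_0}{J_vg}.
\end{equation}

\begin{lemma}\label{screen}
We have $\|\mathcal A_v\|\le2\|g_0\|$. Suppose also that $F$ contains the cluster points of $v$ and that $g_0$ vanishes on $F\cap E_v$. Then every $g$ vanishing on $F\setminus E_v$ satisfies
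\[
|\ip{g_0}g|\le\|g_0\|\,\big(C(\eta_l+\iota_v)\|g\|+\|J_vg\|\big).
\]
\end{lemma}
\begin{proof}
We have $\mathcal D_v(g)=\mathcal A_v\big(\sum_x(g(x)-g(x^\circ))\psi_x\big)$, the sum being over the displaced points of $F\cap E_v$. Applying \eqref{bump} level by level gives $\|\mathcal D_v\|\le C\iota_v\|\mathcal A_v\|$. Take $a,\tilde a$ from Lemma~\ref{localize} for $\mathcal A_v$. By \eqref{split},
\[
\ip{g_0}{\tilde a}=\mathcal A_v(\tilde a)+\mathcal D_v(\tilde a)=\|a\|^2\big(1+\mathcal O(\eta_l+\iota_v)\big),
\]
which gives the first claim. Under the further assumption, \eqref{split} gives $\ip{g_0}a=\mathcal A_v(g_0)=-\mathcal D_v(g_0)$. Hence $|\ip{g_0}{\tilde a}|\le C(\eta_l+\iota_v)\|g_0\|\|a\|$, and so $\|a\|\le C(\eta_l+\iota_v)\|g_0\|$. Now apply \eqref{split} to $g$.
\end{proof}

\subsection{The noise event}\label{noise}
Put $t_m=\lceil h_m^{-2\nu}\rceil$. \emph{Epoch} $m\ge m_0-1$ consists of the times $t_m\le t<t_{m+1}$. In it, $\ln t\le Cm^{1+\kappa}$ and $\omega_t\le Cm^{a_0(1+\kappa)}$.

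In an epoch $m\ge4m_0$, call a leaf of level $l$ \emph{mature} if $m^{0.95}\le l\le m-m^{\kappa'}$. For such a leaf put
\[
\beta=\omega_{t_m}\sqrt{\ln(t_m\Delta_l^2)},\qquad N_j^0=\big\lceil\lambda N_j^*(0)\beta^2/\Delta_l^2\big\rceil .
\]
We have $\ln(t_m\Delta_l^2)\ge cm^{\kappa'+\kappa}$, and $\beta\le m^{3/2}$ by \eqref{kappa}.

For a fixed set $G$, let $S_G(N)$ be the sum of the noise in the first $N$ queries that fall in $G$, padded with independent noise if there are fewer. This is a Gaussian random walk, and the walks of distinct points are independent. For a mature leaf, let $S_j^0$ be the value at $N_j^0$ of the walk of its $j$th point, and define
\[
e_i^0=\frac{S_i^0}{N_i^0}-\frac{\pi_i^*}{u_i}\sum_j\frac{u_jS_j^0}{N_j^0},\qquad
\theta^0=-\frac{e^0}{\Delta_l},\qquad
Q=\sum_j(\mathsf M\theta^0)_j\frac{S_j^0}{u_j}.
\]
Then $\mathbb E[e_i^0S_j^0]/u_j=R^2(\mathbf 1_{i=j}/u_j-\pi_i^*/u_i)$. The columns of $\mathsf M$ sum to zero, so \eqref{jac} gives
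\begin{equation}\label{EQ}
\mathbb E\,Q=-2R^2b/\Delta_l .
\end{equation}
Finally put $m_1=\max(m_0+1,\lceil m^{3/4}\rceil)$. If $v$ is a trunk node of level $m_1$ and $l$ is a mature level, then $K_{v,l}=K_{l-1}/K_{m_1}\ge cm^{80}$.

\begin{lemma}\label{event}
For large $m_0$, the following hold together with probability at least $1-\delta$.
\begin{itemize}
\item[(E1)] $|S_G(N)|\le\sqrt N\ln(l+\ln N)$ for all $N\ge1$. Here $G$ is $\{0\}$ (with $l=m_0$), a cluster point of level $l$, a set $E_v$ with $v$ of level $l$, or the set of $j$th points of the level-$l$ leaves below a given node.
\item[(E2)] For each $m\ge2m_0-1$, some trunk cluster point $x$ of level $m-1$ has $S_x(N)\ge-R\sqrt{8\kappa N\ln m}$ for all $N\in[t_{m-1},t_{m+1}]$.
\item[(E3)] For each $m\ge4m_0$, each mature leaf, each $j$ and all $N\le2N_j^0$, the walk of the $j$th point satisfies $|S_j(N)-S_j^0|\le\ln m\,(|N-N_j^0|+N_j^0/m)^{1/2}$.
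\item[(E4)] For each $m\ge4m_0$, each mature level $l$ and each trunk node $v$ of level $m_1$, the average of $Q$ over the level-$l$ leaves below $v$ is within $1/(m\Delta_l)$ of $\mathbb E\,Q$.
\end{itemize}
\end{lemma}
\begin{proof}
Use the Gaussian maximal inequality on dyadic blocks. In (E1), the block $2^i\le N<2^{i+1}$ fails with probability at most $2e^{-c\ln^2(l+i)}$, and there are polynomially many sets for each $l$. In (E3), there are polynomially many blocks for each $m$, each failing with probability at most $Ce^{-c\ln^2m}$.

In (E2), a given point has $\mathcal O(m^\kappa)$ blocks, each failing with probability at most $m^{-2\kappa}$. There are at least $m$ independent points, so all of them fail with probability at most $2^{-m}$.

In (E4), the variables $\Delta_lQ$ are i.i.d.\ quadratic forms with bounded coefficients in $n$ standard Gaussians. Bernstein's inequality bounds each failure probability by $2e^{-cm^{78}}$.

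The sum of all these bounds tends to $0$ as $m_0\to\infty$.
\end{proof}

The rest of the proof is deterministic on this event. \textbf{Fix $t$ in epoch $m$, and assume that $x_2,\dots,x_t\in E$ and that $\mu_s$ is strictly convex on $\X$ for all $s<t$.} The same assumption then holds at every earlier time, so the lemmas below apply there too.

\subsection{Upper bounding the error of the posterior mean}
Call a node of level $l$ \emph{resolved} if $\sigma_t\le\exp(l^{\kappa/2})h_l^\nu$ at its cluster points. Lemmas~\ref{global} and~\ref{local} assume that all nodes of level at most $m$ are resolved. Lemma~\ref{level}(c) proves this by induction on $m$.

Put $\Gamma_m=m\sqrt{K_m}\le m^{201}$. Partition $E\cup\{0\}$ into \emph{cells}: the origin, the single cluster points of level less than $m+p+2$, and the sets $E_v$ with $v$ of level $m+p+2$.

\begin{lemma}\label{global}
If $G$ is a union of $M$ cells, then $|\sum_{s\le t,\,x_s\in G}\epsilon_sg(x_s)|\lesssim\sqrt M\,\|g\|_t$ for all $g\in H$. Consequently $\|e_t\|_t\le\Gamma_m$, and $\|e_t\|_t\lesssim1$ if $m=m_0-1$.
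\end{lemma}
\begin{proof}
Let $\|g\|_t=1$. Near a resolved trunk node of level $m$, interpolation at the base points and the embedding in $C^\nu$ bound the derivative of $g$ along the circle by $C\exp(m^{\kappa/2})h_m^{\nu-1}$. For $m=m_0-1$ this bound is immediate, since $h_m=1$. We have $\sqrt t\le h_{m+1}^{-\nu}$, and displacements at level $l$ or deeper are at most $h_l^\nu$. Hence every node $v$ of level $l\ge m+p+2$ satisfies
\[
\sqrt t\ \operatorname{osc}_{E_v}g\le C\exp(m^{\kappa/2})\,q_{m+1}^{-\nu}\,h_l/h_m\le Ce^{-cl^\kappa}.
\]
Choose a base point $\hat x_v$ in each node. For a query in a cell $E_v$, expand $g(x_s)-g(\hat x_v)$ as a sum of increments along the path down the tree to $x_s$. Each increment is multiplied by the noise sum of one subtree or one cluster point. By (E1) and the last display, the total of these terms is negligible.

The remaining term is $g(\hat x_v)S_{E_v}$. Up to a negligible error it is $\lesssim(\sum_{x_s\in E_v}g(x_s)^2)^{1/2}$. The same bound holds for one-point cells, and Cauchy--Schwarz proves the first claim. There are at most $C(m-m_0+2)K_m$ cells, so the second claim follows from \eqref{normal} with $g=e_t$.
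\end{proof}

\begin{lemma}\label{local}
Let $v$ be a trunk node of level $l=m$ or a leaf of level $l\in[m^{3/4},m]$. On any finite subset of $E_v$, the function $e_t$ agrees with some $g\in H$ with $\|g\|_t\lesssim1+\iota_v\Gamma_m$. If $v$ is a leaf with displaced point $x$, then $|\alpha_x|\lesssim h_l^{-\nu}(1+\iota_v\Gamma_m)$.
\end{lemma}
\begin{proof}
Let $F$ consist of the given subset, the queries, and the cluster points of $v$. Let $\Pi$ be the orthogonal projection on the span of $\{k_y:y\in F\}$. Write $\Pi e_t=g+g_0$ within this span, where $g$ vanishes on $F\setminus E_v$ and $g_0$ vanishes on $F\cap E_v$.

Since $v$ is resolved, \eqref{var} and \eqref{J} show that $\|J_vg'\|/\|g'\|_t$ is negligible for every $g'$. In particular $J_vg=J_ve_t$ has negligible norm. Apply Lemma~\ref{screen} in the identity $\|g_0\|^2=\ip{e_t}{g_0}-\ip g{g_0}$, and use $\|g\|\le\Gamma_m+\|g_0\|$. This gives $\|g_0\|\le2\Gamma_m$. By \eqref{normal},
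\[
\|g\|_t^2=\lambda^{-1}\sum_{x_s\in E_v}\epsilon_sg(x_s)-\ip{f_1}g-\ip{g_0}g .
\]
The set $E_v$ is a union of boundedly many cells. Lemmas~\ref{global} and~\ref{screen} therefore bound the right side by $\lesssim(1+\iota_v\Gamma_m)\|g\|_t$. For the last claim, write $\alpha_x=\ip{\Pi f_1+g+g_0}{\psi_x}$ and apply Lemma~\ref{screen}, noting that $J_v\psi_x=0$.
\end{proof}

By \eqref{iota}, $\iota_v\Gamma_m\le1$ for trunk nodes of level $m$ and for leaves of level at least $m^{0.95}$. Hence $|e_t|\lesssim\sigma_t$ on these sets $E_v$. For a leaf with points $x^1,\dots,x^n$, Taylor's theorem gives $|\sum_ju_jg(x^j)|\le Ch_l^\nu\|g\|$. So if $m^{0.95}\le l\le m+1$, then
\begin{equation}\label{conf}
|e_s(x^j)|\lesssim\sigma_s(x^j),\qquad\Big|\sum_ju_je_s(x^j)\Big|\lesssim h_l^\nu\qquad(t_{l-1}\le s\le t).
\end{equation}
Here Lemma~\ref{local} is applied to the parent during epoch $l-1$, and to the leaf afterwards.

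\subsection{Bounding the acquisition value and the incumbent}
In the next lemma, the lower bound in (a) is as in \citet{Wang25}. Part (b) is a version of the telescoping argument of \citet[Lemma~3]{TranThe22}, and (d) uses the comparison in \citet[Lemma~8]{Bull11}.

\begin{lemma}\label{level}
\begin{itemize}
\item[(a)] For $s<t$, we have $L_s\ge c/\sqrt s$ and $\xi_s\le\bar f+C\Gamma_mL_s$.
\item[(b)] If $m\ge m_0$, some $s\in[t/2,t)$ has $L_s\le m^C/\sqrt t$.
\item[(c)] If $m\ge m_0$, then $\sigma_{t_m}\le\exp(m^{\kappa/2})h_m^\nu$ at all cluster points of level $m$ and all trunk cluster points of level $m-1$.
\item[(d)] For $t_{2m_0-1}\le s<t$, we have $\xi_s\ge\bar f-m^{\kappa'/4}L_s$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (a) and (b) use Lemma~\ref{global} only at times before $t$. They can therefore be applied at $t=t_m$ to prove (c).

(a) The point $x_s^+$ is a query or an extreme point, so $\tilde f(x_s^+)\le\bar f$. Thus $\xi_s\le\bar f+\Gamma_m\sigma_s(x_s^+)$. Also $L_s\ge\omega_1\phi(0)\sigma_s(x_s^+)\ge c/\sqrt s$.

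(b) Put $z_i=\tilde f(x_i)-\Gamma_m\sigma_{i-1}(x_i)$. Since $\sigma_s$ decreases in $s$, we have $\xi_s\ge\max_{i\le s}z_i$. Hence
\[
L_s\le\big(z_{s+1}-\max_{i\le s}z_i\big)^++(2\Gamma_m+\omega_t)\,\sigma_s(x_{s+1}).
\]
The first terms telescope to at most $2(A+1)+\Gamma_m$. For the others, refine the cells down to level $Cm$. This gives at most $m^C$ cells, each of diameter at most $t^{-1/2}$. After $N$ queries in a cell, \eqref{var} gives $\sigma_s\le\sqrt{\lambda/N}+Ct^{-1/2}$ on it. Therefore $\sum_{s<t}L_s\le m^C\sqrt t$.

(c) Take $s\in[t_m/2,t_m)$ from (b). This time lies in epoch $m-1$. At each listed point $x$ we have $|e_s(x)|\lesssim\sigma_s(x)$, by Lemma~\ref{local}, or by Lemma~\ref{global} if $m=m_0$. If $\sigma_s(x)\ge\Gamma_mL_s+\Delta_m$, then (a) and \eqref{gap} show that the argument of $\tau$ in $\EI_s(x)$ is at least $-(\ln m)^C$. So $L_s\ge\sigma_s(x)\exp(-(\ln m)^C)$. In either case $\sigma_s(x)\le\exp((\ln m)^C)h_m^\nu$.

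(d) We may assume that $s$ is in epoch $m$. Take $x$ from (E2), and let $N$ be its count and $\sigma=\sigma_s(x)$. Testing \eqref{var} with $\psi_x$ gives $1\le\sigma^2(Ch_{m-1}^{-2\nu}+N/\lambda)$. By (c), $N=(1+o(1))\lambda/\sigma^2\ge t_{m-1}$, and $h_{m-1}^{-\nu}/\sqrt N$ is negligible. Since $|\alpha_x|=|\ip{\tilde\mu_s}{\psi_x}|\le C\Gamma_mh_{m-1}^{-\nu}$, equation \eqref{normal} and (E2) give
\[
e_s(x)\ge-\Lambda\sigma,\qquad\Lambda=3R\sqrt{\kappa\ln m/\lambda}.
\]
Suppose that $I=\bar f-\xi_s>0$. Then $L_s\ge I-\Lambda\sigma$ and $L_s\ge\omega_1\sigma\tau(-\Lambda/\omega_1)$. Eliminating $\sigma$ and using $\tau(-z)\ge c\phi(z)/(1+z^2)$ gives $I\lesssim\exp(\Lambda^2/(2\omega_1^2))L_s$. The claim follows from the definition of $\kappa'$.
\end{proof}

\subsection{The bias of one leaf}
In this section and the next, $m\ge4m_0$. For a fixed leaf of level $l$, write $\Delta=\Delta_l$. Write $N_j,S_j,\alpha_j,e_j,\sigma_j$ for the quantities at its $j$th point $x^j$, at the time under discussion.

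\begin{lemma}\label{count}
Let $m^{0.95}\le l\le m+1$. If $x_{s+1}=x^j$ with $s<t$, then
\[
N_j(s)\le C\omega_t^2\big(\ln_+(\Delta/L_s)+m^{\kappa'/2}\big)/\Delta^2 .
\]
\end{lemma}
\begin{proof}
Since $t_{l-1}\le\Delta^{-2}$ and $N_j\le\lambda/\sigma_j^2$, we may assume that $s\ge t_{l-1}$, $N_j\ge1$ and $\sigma_j\le\Delta$. Then $z=(\xi_s-\mu_s(x^j))/(\omega_s\sigma_j)\ge0$, and
\[
L_s=\omega_s\sigma_j\tau(-z)\le\omega_s\sigma_je^{-z^2/2}.
\]
So $z^2\le2\ln(\omega_s\Delta/L_s)$. By \eqref{gap} and Lemma~\ref{level}(d), $\omega_s\sigma_jz\ge\Delta/2-m^{\kappa'/4}L_s-|e_j|$. With \eqref{conf} this gives $\Delta/(\omega_s\sigma_j)\le2z+3m^{\kappa'/4}$. Now use $N_j\le\lambda/\sigma_j^2$.
\end{proof}

\begin{lemma}\label{leaf}
At time $t$, every mature leaf satisfies $N_j\le C\beta^2/\Delta^2$ for all $j$, and
\[
\lambda\alpha_1=u_1\Big(\sum_j\frac{\pi_j^*S_j}{u_j}+Q\Big)+o(1/\Delta).
\]
\end{lemma}
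\begin{proof}
Since $l^4\ge m^{3.8}$ and $\beta^2\le m^3$, we have $h_l^\nu=o(\Delta/\beta^2)$.

\paragraph{Step 1: reduction to least squares.}
Let $t_{l-1}\le s\le t$. By \eqref{J}, each $y\in u^\perp$ is the vector of values on the leaf of a function $g_y$ that vanishes on the rest of $E\cup\{0\}$ and for which $\Delta\|g_y\|/|y|$ is negligible.

Suppose that all $\sigma_j\le\Delta$. Testing \eqref{var} with $g_y$ gives $|y_j|\le\sigma_j\big(\|g_y\|+(\sum N_iy_i^2/\lambda)^{1/2}\big)$. Taking the maximum over $j$ shows that the first term is a negligible multiple of the second. Conversely, for $\|g\|_s\le1$, project the values of $g$ on $u^\perp$ and use $|\sum u_jg(x^j)|\le Ch_l^\nu$. Together these give
\begin{equation}\label{sd}
(1-\text{negligible})\sqrt\lambda\,\bar\sigma_j(N)\le\sigma_j\le\sqrt\lambda\,\bar\sigma_j(N)+o(\Delta/\beta^2).
\end{equation}

Next, $\alpha\cdot y=\ip{\tilde\mu_s}{g_y}$. So $\lambda\alpha=W'u$ for some scalar $W'$, up to a negligible multiple of $1/\Delta$. Suppose that all $N_j\asymp\beta^2/\Delta^2$, so that $V\asymp\Delta^2/\beta^2$. Substituting $e_j=(S_j-\lambda\alpha_j)/N_j$ in the second bound of \eqref{conf} and solving for $W'$ gives
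\begin{equation}\label{W}
\lambda\alpha_j=u_jW+o(1/\Delta),\qquad e_j=\frac{S_j-u_jW}{N_j}+o(\Delta/\beta^2),\qquad W=\sum_i\frac{\pi_i(N)S_i}{u_i}.
\end{equation}

\paragraph{Step 2: linearizing the selection rule.}
Call $s\in[t_{l-1},t)$ \emph{quiet} if $L_s\le\Delta\exp(-m^{\kappa/2})$. By Lemma~\ref{count}, a point of the leaf selected at any other time has $N_j=o(\beta^2/\Delta^2)$.

At a quiet time, $|\xi_s-\bar f|/\Delta$ is negligible by Lemma~\ref{level}(a,d). Also $\sigma_i\le\Delta m^{-\kappa/8}$ for all $i$, since otherwise \eqref{conf} would give $\EI_s(x^i)\ge\Delta\exp(-Cm^{\kappa/4})>L_s$. Thus $e_i=o(\Delta)$, and by \eqref{gap},
\[
\xi_s-\mu_s(x^i)=\Delta-e_i+o(\Delta/\beta).
\]
For $y\in[\Delta/2,2\Delta]$, let $v(y)$ solve $v\tau(-y/v)=L_s$, and put $z=y/v$. Then
\[
z^2=2\ln(\Delta/L_s)+\mathcal O(\ln m),\qquad
\frac{d\ln v}{d\ln y}=\frac{z\Phi(-z)}{\phi(z)}=1+\mathcal O(z^{-2})=1+o(1).
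\]
Put $\zeta_s=v(\Delta)/\omega_s$. The inequality $\EI_s(x^i)\le L_s$ becomes
\begin{equation}\label{rule}
\sigma_i\le\zeta_se^{\theta_i},\qquad\theta_i=-(1+o(1))\,e_i/\Delta+o(1/\beta),
\end{equation}
with equality if $x^i$ is selected.

Let $\zeta$ be the minimum of $\zeta_s$ over quiet times, attained at $s^*$. The time in Lemma~\ref{level}(b) is quiet and gives an upper bound on $\zeta$. Lemma~\ref{level}(a) gives a lower bound. Moreover $\ln(t_{m+1}/t_m)\le Cm^\kappa=o(\ln(t_m\Delta^2))$, and by admissibility $\omega_s$ varies by a factor $1+\mathcal O(1/m)$ on $[t_m/2,t_{m+1}]$. The two bounds therefore agree to first order:
\begin{equation}\label{zeta}
\zeta=(1+o(1))\,\Delta/\beta .
\end{equation}

\paragraph{Step 3: the counts to leading order.}
Put $\tilde N=N\zeta^2/\lambda$. One query changes $\tilde N$ by a negligible amount. Let $s_j$ be the last time before $t$ at which $x^j$ is selected. By Step~2 and $N_j\le\lambda/\sigma_j^2$, we have $\tilde N_j(t)\le1.01$. We even have $\tilde N_j(t)\le0.72<N_j^*(0)-0.01$, unless $s_j$ exists, is quiet, and satisfies $\zeta_{s_j}^2\le1.4\,\zeta^2$.

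At a quiet time with $\zeta_s^2\le1.4\,\zeta^2$, we have $|\theta|\lesssim1/\beta$ by \eqref{conf}. By \eqref{sd} and \eqref{rule}, Lemma~\ref{static} applies to $\tilde N(s)$ with $\gamma=\zeta_s/\zeta\ge1$, after changing $\theta$ by $o(1/\beta)$.

Part (b) at $s_j$ gives $\tilde N_j(t)\le N_j^*(0)+o(1)$ for every $j$. Part (a) at $s^*$, where $\gamma=1$, then gives $\tilde N(s^*)=N^*(0)+o(1)$. Counts increase with time, so the same holds at $t$. Hence every $s_j$ exists and is quiet, and part (b) forces $\gamma=1+o(1)$ there. Part (a) at $s_j$ now gives $\tilde N(s_j)=N^*(0)+o(1)$.

\paragraph{Step 4: the counts to first order.}
By Step~3 and \eqref{zeta}, at each of the times $s^*,s_1,\dots,s_n,t$ we have $N_i=(1+o(1))N_i^0$. By (E1), (E3) and \eqref{W}, at these times
\[
|S_i^0|\lesssim\beta/\Delta,\qquad S_i=S_i^0+o(\beta/\Delta),\qquad e_i=e_i^0+o(\Delta/\beta).
\]
So $\theta=\theta^0+o(1/\beta)$ at $s^*$ and at every $s_j$. Applying Lemma~\ref{static}(b) at each $s_j$ and then Lemma~\ref{static}(a) at $s^*$ gives $\tilde N(t)=N^*(\theta^0)+o(1/\beta)$. The map $\pi(\cdot)$ is smooth near $N^*(0)$ and invariant under scaling, so
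\[
\pi(N(t))=\pi^*(\theta^0)+o(1/\beta)=\pi^*+\mathsf M\theta^0+o(1/\beta).
\]
Insert this in \eqref{W}, and replace $S_j$ by $S_j^0$ in the term containing $\mathsf M\theta^0$. Each error is $o(1/\Delta)$.
\end{proof}

\subsection{Lower bounding the curvature of the posterior mean}
Apply \eqref{split} with $g_0=\tilde\mu_t$ at every node $v$ of level $m_1$, and put $\mathcal D=\sum_v\mathcal D_v$. Let $\mathcal N(g)$ be the average, over the trunk nodes $v$ of level $m_1$, of the outward normal derivative of $g$ at $x_v$.

\begin{lemma}\label{force}
There is a number $\Theta\asymp m^{177}$, positive, with $\|\mathcal D-\Theta\mathcal N\|=o(m^{177})$.
\end{lemma}
\begin{proof}
A leaf of level $l\ge m_1$ contributes $\alpha_1(g(x^1)-g(x^{1\circ}))$ to $\mathcal D(g)$. This functional has norm at most $C|\alpha_1|r_l$. We split the leaves into four groups.

\emph{Term 1: $m_1\le l<m^{0.95}$.} By Lemma~\ref{local}, the total is
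\[
\lesssim\sum_ll^{180}\big(1+l^{-220}m^{201}\big)\le C\big(m^{0.95\cdot181}+m^{201-0.75\cdot39}\big)\le Cm^{172}.
\]

\emph{Term 2: $m-m^{\kappa'}<l\le m+1$.} By \eqref{normal}, (E1) and \eqref{conf}, $|\alpha_1|\lesssim\sqrt{N_1}$. Lemmas~\ref{level}(a) and~\ref{count} give $\sqrt{N_1}\le C\omega_tm^{\kappa'}/\Delta_l$. The total is $\lesssim\omega_tm^{176+2\kappa'}$, which is $o(m^{177})$ by \eqref{kappa}.

\emph{Term 3: $l\ge m+2$.} Here $|\alpha_1|\le C\sqrt t\,(\ln l+\Gamma_m)$ and $r_l\sqrt t\le q_l^\nu$. The total is negligible.

\emph{Term 4: mature leaves.} Fix a mature level $l$ and a trunk node $v$ of level $m_1$, and sum Lemma~\ref{leaf} over the $K_{v,l}$ leaves below $v$. By (E1), the terms linear in $S_j$ sum to $\lesssim K_{v,l}^{1/2}\beta/\Delta_l=o(K_{v,l}/\Delta_l)$. By (E4) and \eqref{EQ},
\[
\sum\alpha_1=\frac{K_{v,l}}{\lambda\Delta_l}\big(-2R^2u_1b+o(1)\big).
\]
For these leaves, $(g(x^1)-g(x^{1\circ}))/(\varsigma r_l)$ differs from the outward derivative of $g$ at $x_v$ by a negligible multiple of $\|g\|$. By the choice of $\varsigma$, the claim holds with
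\[
\Theta=\frac{2R^2|u_1b|}{\lambda}\sum_{l\text{ mature}}K_{l-1}\,l^{-224}\asymp m^{177}.\qedhere
\]
\end{proof}

\begin{lemma}\label{curv}
If $\rho$ is small enough, then $\nabla^2\tilde\mu_t\succeq cm^{177}I$ on $\X$.
\end{lemma}
\begin{proof}
Call the origin and the cluster points of level less than $m_1$ \emph{coarse}. There are at most $Cm^{301}$ of them. Define $\ip\cdot\cdot_*$ as in \eqref{var}, using only the queries at coarse points. Let $H_0\subset H$ consist of the functions that vanish at the base points of all nodes of level $m_1$. Let $\tilde a_v$ come from Lemma~\ref{localize} applied to $\mathcal A_v$, and put
\[
g_1=e_t-\sum_v(J_ve_t+\tilde a_v)\in H_0 .
\]
The functions $J_ve_t$ have negligible norm, because the nodes are resolved. The functions $\tilde a_v$ have norm at most $C\Gamma_m$ and supports of negligible diameter. Since $\nu>2$, it follows that $\nabla^2(e_t-g_1)$ is uniformly negligible.

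The functions $g_1$ and $e_t$ agree at coarse points. For $g\in H_0$, equations \eqref{normal} and \eqref{split} therefore give
\[
\ip{g_1}g_*=\mathcal D(g)+\lambda^{-1}\sum_{x_s\text{ coarse}}\epsilon_sg(x_s)-\ip{f_1}g+\text{negligible}\cdot\|g\|.
\]
By (E1), the noise sum is at most $m^{151}\|g\|_*$. Let $g_2$ represent $\mathcal N$ in $(H_0,\ip\cdot\cdot_*)$. Lemma~\ref{force} gives $\|g_1-\Theta g_2\|=o(m^{177})$. It remains to prove that $\nabla^2g_2\succeq c\rho I$. In the rest of this proof, constants do not depend on $\rho$.

Let $\nu'=\min(\nu-2,1)$. For large $m_0$, the function $g_2$ has a zero within $\rho^3$ of each root. Its quadratic Taylor polynomial at $0$ is therefore $\mathcal O(\rho^{2+\nu'}\|g_2\|)$ at every root. By the choice of the roots, there is a number $c_2$ such that, on $\mathbb B(2\rho)$,
\[
\big|\partial^i\big(g_2-c_2(|x|^2-\rho^2)\big)\big|\le C\rho^{2+\nu'-|i|}\|g_2\|\qquad(|i|\le2).
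\]
In particular,
\begin{equation}\label{quad}
\|g_2\|_*^2=\mathcal N(g_2)\le2\rho c_2+C\rho^{1+\nu'}\|g_2\|_*,\qquad
\nabla^2g_2\succeq\big(2c_2-C\rho^{\nu'}\|g_2\|_*\big)I .
\end{equation}

Now take $|x|^2-\rho^2$, cut it off outside $\mathbb B(1)$, and subtract multiples of the $\psi_x$ to make it vanish at the displaced points. By \eqref{bump}, this correction has norm tending to $0$ as $m_0\to\infty$. The resulting function $\varphi$ vanishes on $E$, and the origin has been queried only once. Hence $\varphi\in H_0$, $\|\varphi\|_*\le C$ and $\mathcal N(\varphi)\ge\rho$. It follows that $\|g_2\|_*\ge c\rho$.

For small $\rho$, the first part of \eqref{quad} now gives $c_2\ge c\|g_2\|_*$. The second part gives $\nabla^2g_2\succeq c\rho I$.
\end{proof}

\subsection{Completing the induction}
For small $\rho$ we have $-\nabla^2k_0\succeq cI$ on $\X$. If $m<4m_0$, then $\|\tilde\mu_t\|\le(4m_0)^{201}+1$ while $A=m_0^{202}$, so $\nabla^2\mu_t\succeq cAI$. If $m\ge4m_0$, Lemma~\ref{curv} applies. In both cases
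\[
\nabla^2\mu_t\succeq cm^{177}I\quad\text{on }\X .
\]
Since $\omega_t\sqrt{\ln(t+1)}\le m^2$, Lemma~\ref{extreme} gives $x_{t+1}\in E$. This completes the induction, whose hypothesis is empty at $t=1$.

On the event of Lemma~\ref{event}, every query and every reported point therefore lies in $E\cup\{0\}$. There $f\le\bar f\le\max_\X f-1$. This proves Theorem~\ref{main}.\qed

\section{Proofs of Theorems~\ref{small} and~\ref{ucb}}\label{C}
\subsection{Proof of Theorem~\ref{small}}
Take $m_0$ so large that $\|f_1\|\le B/2$. Let $f=f_1+f_3$, where $f_3\ge0$ is a smooth bump of norm $B/2$, supported in $\mathbb B(\rho/2)$, with $f_3(0)=0$. Then $f=f_1\le0$ on $E\cup\{0\}$, and $\max_\X f>0$. As long as all queries lie in $E\cup\{0\}$, the posterior mean for $f$ is $\tilde\mu_t$.

Put $T_0=t_{4m_0}$, and consider the following auxiliary procedure started at $x_1=0$. For $s<T_0$ it runs EI with the mean $\tilde\mu_s-Ak_0$ on the polytope spanned by the cluster points of level at most $4m_0$. For $s\ge T_0$ it runs EI with the mean $\tilde\mu_s$ on $\X$.

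Appendix~\ref{B} applies to this procedure, with $A$ and $\bar f$ replaced by $0$ from time $T_0$ on. There are three things to check.
\begin{itemize}
\item Before $T_0$, the proof compares $L_s$ only with EI at the incumbent and at cluster points of level at most $4m_0$. All of these lie in the polytope.
\item Relation \eqref{gap} holds in both periods, and the sum in Lemma~\ref{level}(b) telescopes in each period separately.
\item From $T_0$ on, Lemma~\ref{curv} supplies the curvature without the term $-Ak_0$.
\end{itemize}
So with probability at least $\frac12$, all queries and reported points lie in $E\cup\{0\}$.

The queries $x_2,\dots,x_{T_0}$ are vertices of the polytope, so they form one of finitely many sequences. One such sequence occurs together with the preceding event with positive probability. Take it, preceded by $0$, as the initial design. For the corresponding noise sequences, Algorithm~\ref{alg} on $f$ coincides with the auxiliary procedure.\qed

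\subsection{Proof of Theorem~\ref{ucb}}
Use the instance of Appendix~\ref{A}. Redefine $L_s=\max_\X(\mu_s+\omega_s\sigma_s)-\bar f$ and $\beta=\omega_{t_m}$. Note that $\omega_s\ge m^c$ for $s\ge t_m/2$ and $m\ge m_0$. The selection rule enters Appendix~\ref{B} only in the following places.

\emph{Lemma~\ref{extreme}.} By the second-difference bound on $\sigma_t$, the index is strictly convex once $\nabla^2\mu_t\succeq C\omega_tI$.

\emph{Lemma~\ref{level}.} Part (b) follows from $L_s\le(\Gamma_m+\omega_s)\sigma_s(x_{s+1})$. Part (c) follows from $\omega_s\sigma_s(x)\le L_s+2\Delta_m+|e_s(x)|$ and $|e_s(x)|\lesssim\sigma_s(x)$. In place of (a) and (d), Lemma~\ref{local} at a trunk cluster point gives $L_s\ge0$ for $s\ge t_{2m_0-1}$.

\emph{Lemma~\ref{count} and Step~2 of Lemma~\ref{leaf}.} For $t_{l-1}\le s<t$, the rule reads
\[
\omega_s\sigma_i\le\Delta\,(1+\mathcal O(l^{-22}))+L_s-e_i,
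\]
with equality for a selected point. By \eqref{conf} this gives $N_j\le C\omega_t^2/\Delta^2$, which is all that Term~2 of Lemma~\ref{force} needs.

Call all these times quiet, and put $\zeta_s=(\Delta+L_s)/\omega_s$. Then \eqref{zeta} follows from $L_s\ge0$ and part (b). Relation \eqref{rule} holds with $\Delta+L_s$ in place of $\Delta$. Step~3 uses only the size of $\theta$. Step~4 uses its exact form only at times with $\zeta_s=(1+o(1))\zeta$, and at those times $L_s=o(\Delta)$.

The rest of the proof is unchanged.\qed

\end{document}
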